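# On the Number of Constraints in Mixed Integer Programs for Finite Horizon Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aras and Dutech showed that finite horizon decentralized POMDPs (DEC-POMDPs) can be solved exactly by mixed integer linear programs. With $n$ agents, $q$ actions and $p$ observations per agent, and horizon $T$, their programs have $\Theta((pq)^T)$ constraints, not counting bounds on single variables. We determine how far this number can be lowered, for fixed $n,p,q\ge2$ and programs with $2^{O(T)}$ continuous variables.

We give an exact program with $O(p^T/T)$ constraints and $O(Tp^T)$ integer variables. We then show that a small enough multiple of $p^T/T$ constraints forces $\Omega(p^{nT})$ integer variables, already for models with $O(T)$ states. This holds for every program that returns the optimal value on all real data and whose coefficients are computed from the model by an arithmetic circuit, with branching, of depth $\mathrm{poly}(T)$ and size $2^{\mathrm{poly}(T)}$. If the constraints ignore the model, the objective is linear in the values of the histories, and any number of states is allowed, the bound rises to $\Omega((pq)^{nT})$ and tolerates an additive error $2^{-CT}$ for a suitable constant $C$. No complexity assumption is used.

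## 1. Introduction

A mixed integer linear program (MILP) can trade constraints for integer variables. This article studies that trade for DEC-POMDPs and locates the number of constraints below which the number of integer variables must grow by an exponential factor.

### 1.1 Context

Solving a finite horizon DEC-POMDP is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002). Aras and Dutech (2010) used the sequence form of Koller, Megiddo, and von Stengel (1994) to write it as a MILP of singly exponential size, in two ways. Their combinatorial program has a feasible set that does not depend on the numerical data. Their two game-theoretic programs place the data inside the constraints.

A main step of the first derivation replaces one constraint per joint history by one counting constraint per individual history. Related compact linearizations are due to Frieze and Yadegar (1983), Liberti (2007) and Mallach (2016). Mostafa and Lesser (2011) reduce the number of variables when the agents interact little.

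The closest lower bounds come from extended formulations. Fiorini, Massar, Pokutta, Tiwary, and de Wolf (2015) treat linear programs. Cevallos, Weltge, and Zenklusen (2018) and Schade, Sinha, and Weltge (2023) show that small MILPs for cuts and stable sets need almost as many integer variables as the standard ones. These results require a feasible set independent of the objective, and they give nothing once the standard number of integer variables is allowed. Walter (2023) studies the number of auxiliary variables in a linearization.

### 1.2 Motivations

In their question Q5, Aras and Dutech ask whether their constraints can be rewritten so that a limited number of equations and inequalities describes a long horizon. They have suboptimal policies in mind, but the exact case comes first.

Hardness alone does not bound the number of constraints, since an integer program with one equation is already NP-hard. Extended formulations do not cover the game-theoretic programs. We therefore need an argument that allows many integer variables and lets every coefficient depend on the model.

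### 1.3 Contributions

Table 1 gives the results for fixed $n,p,q\ge2$ and $2^{O(T)}$ continuous variables. A program is *oblivious* if its constraints ignore the model and its objective is linear in the values of the histories.

| Programs | Constraints | Integer variables |
|---|---|---|
| Aras and Dutech | $\Theta((pq)^T)$ | $\Theta((pq)^T)$ |
| Theorem 3.1, oblivious | $O(p^T/T)$ | $O(Tp^T)$ |
| Proposition 3.2, oblivious | $1$ | $O((pq)^{nT})$ |
| Theorem 5.1, model-dependent | at most $cp^T/T$ | $\Omega(p^{nT})$ needed |
| Theorem 5.1, model-dependent | $2^{o(T)}$ | $(pq)^{(1-o(1))nT}$ needed |
| Theorem 5.2, oblivious | at most $cp^T/T$ | $\Omega((pq)^{nT})$ needed |

Table 1: **Summary of the bounds.** Here $c>0$ is a small constant. The model-dependent rows assume exactness on all real data and coefficients computed by a circuit of depth $\mathrm{poly}(T)$ and size $2^{\mathrm{poly}(T)}$. They use $O(T)$ states. The last row uses exponentially many states.

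The main result is Theorem 5.1. To our knowledge, it is the first lower bound on the number of constraints that applies to both kinds of program of Aras and Dutech. Its starting point is borrowed from Mulmuley (1999), who obtained lower bounds for parallel algebraic computation from problems with many parametric optima (see also Carstensen, 1983). Our additions are the use of linear programming duality to handle unrestricted integer variables, and a dimension bound for large sets of sequence-form policies.

### 1.4 Overview of this Article

Section 2 defines the programs under study and Section 3 constructs programs with few constraints. Section 4 proves the dimension bound, from which Section 5 derives the lower bounds. Section 6 discusses their scope and Section 7 concludes.

## 2. DEC-POMDPs and Their Formulations

This section fixes the notation and recalls the classical facts that we use. Logarithms are in base 2. Unless stated otherwise, constants depend only on $n,p,q\ge2$, and $T$ is sufficiently large.

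### 2.1 Policies and Histories

A DEC-POMDP has a state set $S$, an initial distribution, a transition function, a joint observation function and a reward function. Each of its $n$ agents has actions $\{0,\dots,q-1\}$ and observations $\{0,\dots,p-1\}$. The agents act $T$ times, each on the basis of its own past observations, and maximize the expected total reward.

A **node** is a sequence of fewer than $T$ observations, and its **depth** is its length. A **leaf** is a node of depth $T-1$. A **policy** $\pi$ assigns an action to every node. Such pure policies suffice for optimality (Aras & Dutech, 2010, Theorem 2.1).

A **terminal history** is a leaf together with an action for each of its $T$ prefixes. The set $\mathcal E$ of terminal joint histories consists of $n$-tuples of these. We put

$$N=p^{T-1},\qquad D=|\mathcal E|=(q^TN)^n,\qquad \gamma=n\frac{\log q}{\log p}.$$

There are $N$ leaves and fewer than $2N$ nodes.

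A joint policy $\boldsymbol\pi$ defines $z_{\boldsymbol\pi}\in\{0,1\}^{\mathcal E}$, the indicator of the joint histories that follow it. Its value is $\langle\mathcal R,z_{\boldsymbol\pi}\rangle$, where $\mathcal R(j)$ is the value of the joint history $j$ in the sense of Aras and Dutech. We write $z_\pi$ when all agents use the same policy $\pi$.

Every vector $\mathcal R\in\mathbb R^{\mathcal E}$ arises from a model with at most $D$ states. Let the state record all past joint actions and observations, let the observations be uniform and independent, and pay $N^n\mathcal R(j)$ in the last period. We call this the **explicit model** of $\mathcal R$.

### 2.2 Formulations

A **program** maximizes an affine function of $u\in\mathbb R^m$ and $w\in\mathbb Z^k$ subject to $r$ linear equations or inequalities, its **constraints**, and to bounds on single variables. Giving each constraint a slack variable, fixed to zero for an equation, we write it as

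$$\max\ g_0+f^\top u+g^\top w\quad\text{s.t.}\quad Mu+Bw=b,\quad \underline u\le u\le\overline u,\quad w\in\mathbb Z^k\text{ within its bounds}.\tag{1}$$

The matrix $M$ now has $m+r$ columns and rank $r$. Bounds may be infinite.

Fix $S,n,p,q,T$. A **formulation** assigns a program to each DEC-POMDP of these dimensions. The numbers $r,m,k$, the senses of the constraints and the choice of infinite bounds do not vary. The formulation has **error** $\epsilon$ on a model if the program has an optimal solution whose value is within $\epsilon$ of the model's optimal value. It is **exact** if it has error zero on every model with real data.

- A formulation has **complexity** $\delta\ge1$ if the finite data of (1) are computed from the model by a circuit of depth at most $\delta$ with at most $2^\delta$ gates. The gates are real constants, the four arithmetic operations, and **branches** "if $x>0$ then $y$ else $y'$". The circuit never divides by zero.
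- A formulation is **oblivious** if its constraints and bounds are constant and its objective is $\langle\mathcal R,Lu+L'w\rangle$ for constant matrices $L,L'$.

The three programs of Aras and Dutech have complexity $\mathrm{poly}(T,\log|S|)$, since their data come from belief updates, sums, maxima and minima. The first of them is oblivious.

### 2.3 Classical Facts

**Aggregation** (see Bradley, 1971). If $\rho_0,\rho_1,\dots$ are finitely many integers of absolute value less than an integer $\Lambda$, then $\sum_l\Lambda^l\rho_l=0$ forces them all to vanish. Hence integer equations in bounded integer variables can be merged into one.

**Shattering** (Pajor, 1985). A set $Y\subseteq\{\pm1\}^N$ shatters at least $|Y|$ sets of coordinates. Here $H$ is shattered if $Y$ projects onto all of $\{\pm1\}^H$.

**Bounded differences** (McDiarmid, 1989). If $F$ is a function of $l$ independent variables, each of which can change it by at most $\Delta$, then $\Pr(F\ge\mathbb EF+x)\le\exp(-2x^2/(l\Delta^2))$ for $x\ge0$.

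We also need duality in the following form.

**Lemma 2.1.** *Let $(u,w)$ be optimal for (1). There is a set $\beta$ of $r$ independent columns of $M$ such that, with $\lambda^\top=f_\beta^\top M_\beta^{-1}$ and $\bar f_j=f_j-\lambda^\top M_j$, we have $u_j=\overline u_j$ when $\bar f_j>0$ and $u_j=\underline u_j$ when $\bar f_j<0$. The optimal value is*

$$(g-B^\top\lambda)^\top w+\eta,\qquad \eta=g_0+\lambda^\top b+\sum_{\bar f_j>0}\bar f_j\overline u_j+\sum_{\bar f_j<0}\bar f_j\underline u_j.\tag{2}$$

*Proof:* Fix $w$. By duality, the optimal value is the minimum of the expression (2) over $\lambda\in\mathbb R^r$. Take a minimizer, and consider the polyhedron on which each $\bar f_j$ either vanishes or has the same sign as at that minimizer. The expression is finite and affine there. The polyhedron contains no line, as $M$ has rank $r$, so the minimum is attained at a vertex. This gives $\beta$. The statement on $u$ is complementary slackness. □

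## 3. From Counting Constraints to Moment Constraints

This section compresses the counting constraints of Aras and Dutech. It rests on the fact that three moments identify a nonnegative measure concentrated at one point, the simplest case of sparse nonnegative recovery (Donoho & Tanner, 2005).

### 3.1 A Program with Few Constraints

Fix $0\le d\le T-1$. A **block** consists of a node of depth $T-1-d$, its ancestors and its descendants. There are $K=N/p^d$ blocks, each with the same number $\ell\le T+2p^d$ of nodes, and each leaf lies in exactly one block.

Order the nodes of each block $\nu$ as $\nu_0,\dots,\nu_{\ell-1}$. The actions of a policy on the block are then the base-$q$ digits of a **code** in $\{0,\dots,q^\ell-1\}$. Let $G=\lceil\ell\log q\rceil$.

For tuples $\boldsymbol\nu$ of blocks and $\mathbf v$ of codes, one per agent, let $\mathcal R(\boldsymbol\nu,\mathbf v)$ be the sum of $\mathcal R(j)$ over the joint histories whose leaves lie in these blocks and whose actions follow these codes. Table 2 gives the program.

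> **Variables:**
> - $y_i(\cdot)\in\{0,\dots,q-1\}$, for each agent $i$ and each node;
> - $e_l,x_{ll'},x'_{ll'}\in\{0,1\}$ with $0\le l,l'<G$, one copy for each agent and block;
> - $z(\boldsymbol\nu,\mathbf v)\in[0,1]$.
>
> **Maximize** $\sum\mathcal R(\boldsymbol\nu,\mathbf v)z(\boldsymbol\nu,\mathbf v)$ subject to, for each agent $i$ and block $\nu$:
>
> $$\sum_{l<\ell}q^ly_i(\nu_l)=\sum_{l<G}2^le_l\tag{3}$$
> $$\sum_{l,l'}4^{Gl+l'}(e_l+e_{l'}-2x_{ll'}-x'_{ll'})=0\tag{4}$$
> $$\sum\nolimits^* z(\boldsymbol\nu,\mathbf v)=K^{n-1}\tag{5}$$
> $$\sum\nolimits^* v_i\,z(\boldsymbol\nu,\mathbf v)=K^{n-1}\sum_l2^le_l\tag{6}$$
> $$\sum\nolimits^* v_i^2\,z(\boldsymbol\nu,\mathbf v)=K^{n-1}\sum_{l,l'}2^{l+l'}x_{ll'}\tag{7}$$

Table 2: **MILP($d$).** The starred sums run over all $(\boldsymbol\nu,\mathbf v)$ in which the block of agent $i$ is $\nu$.

**Theorem 3.1.** ***MILP($d$)** is an exact oblivious formulation with $5nN/p^d$ constraints. For $p^d=\Theta(T)$ it has $O(N/T)$ constraints, $O(TN)$ integer variables and $2^{O(T)}$ continuous variables.*

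*Proof:* In a feasible solution, each $y_i$ is a policy. Let $v^*_{i\nu}$ be its code on $\nu$, the common value of the two sides of (3).

The brackets in (4) lie in $[-3,2]$, so they all vanish and $x_{ll'}=e_le_{l'}$. Equations (5)–(7) then give

$$\sum\nolimits^*(v_i-v^*_{i\nu})^2z(\boldsymbol\nu,\mathbf v)=0.$$

So $z(\boldsymbol\nu,\mathbf v)=0$ unless every agent's code is its true code. Only $K^{n-1}$ terms remain in (5), and they must all equal 1. The objective is therefore the value of the joint policy $y$. Conversely, every joint policy yields a feasible solution with these values.

There are at most $n(2N+K(G+2G^2))$ integer variables and $(Kq^\ell)^n$ continuous ones. When $p^d=\Theta(T)$, both $\ell$ and $G$ are $O(T)$. □

**Example** For $d=0$, the continuous variables are the variables $z(j)$ of Aras and Dutech. On the two-agent Tiger problem with horizon 4, their combinatorial program has 1815 constraints and **MILP(0)** has 80.

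### 3.2 Fewer Constraints, More Integer Variables

The next two programs show what can be done with still fewer constraints. The second uses the linearization of Glover (1975).

**Proposition 3.2.** *There is an exact oblivious formulation with one constraint, no continuous variable and $O(D)$ integer variables. For $1\le t\le T/2$, there is also an exact formulation of complexity $\mathrm{poly}(T,\log|S|)$ with $r,m=O((pq)^{nt})$ and $k=O(D/q^{nt})$.*

*Proof:* Describe each policy by one 0-1 variable per node and action, these summing to 1 at each node. A 0-1 variable $y$ is the product of $l$ such variables exactly when their sum equals $ly+y'$ for an integer $y'\in[0,l-1]$. Any number of these equations can be aggregated into one. Expressing every $z(j)$ as such a product gives the first program.

For the second, write $z(j)=\mu(j^t)\zeta(j)$. Here $j^t$ is the joint history formed by the first $t$ periods of $j$, and $\mu(j^t)$ says that the joint policy follows it. The variable $\zeta(j)$ says that the last $T-t$ joint actions of $j$ are the prescribed ones. It is shared by all $j$ with the same leaves and the same last $T-t$ joint actions. This takes $O((pq)^{nt}+D/q^{nt})=O(D/q^{nt})$ integer variables and one equation.

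Let $U=\sum_j|\mathcal R(j)|$. For each joint history $h$ of length $t$, add a free variable $u_h$ with

$$u_h\le U\mu(h),\qquad u_h\le\sum_{j:\,j^t=h}\mathcal R(j)\zeta(j)+U(1-\mu(h)).$$

The largest feasible $u_h$ is $\sum_{j:\,j^t=h}\mathcal R(j)z(j)$, so it suffices to maximize $\sum_hu_h$. □

## 4. Subspaces that Contain Many Policies

This section shows that the vectors $z_\pi$ of a large set of policies have large dimension. The bound survives if the set is cut into many classes and each class is granted some dimensions for free. The **density** of a set of policies is its size divided by the number of all policies of one agent.

**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $X$ be a set of policies of density at least $2^{-\sigma}$, where $0\le\sigma\le c_0N$, partitioned into at most $2^{c_0N}$ classes. Let $E$ be a subspace of $\mathbb R^{\mathcal E}$. Suppose that each class $Y$ has a subspace $E_Y$ of dimension at most $c_0N^n$ such that every $z_\pi$ with $\pi\in Y$ is within Euclidean distance $2^{-n-1}$ of $E+E_Y$. Then*

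$$\dim E\ge c_0\,D/(1+\sigma)^\gamma.$$

*Proof:* Let $t_0$ be least with $p^{t_0}\ge n$, and choose $n$ distinct nodes of depth $t_0$. Let $\Omega_i$ be the set of the $N_0=N/p^{t_0}$ leaves below the $i$-th of them. Let $J$ be the set of joint histories in which each agent $i$ has its leaf in $\Omega_i$. We project all vectors and subspaces onto the coordinates in $J$, which increases no dimension and no distance.

A **frame** $\tau$ assigns an action to each node that is not a leaf, and an ordered pair of distinct actions to each leaf. A sign vector $y\in\{\pm1\}^N$ turns $\tau$ into a policy $\pi(\tau,y)$, the sign $+1$ selecting the second action. This policy is uniform when $\tau$ and $y$ are. For fixed $\tau$, the supports of the vectors $z_{\pi(\tau,y)}$ together form a set $J_\tau$ of $(2N_0)^n$ coordinates.

Let $P$ be the orthogonal projector onto $E$. Its diagonal entries lie in $[0,1]$ and sum to $\dim E$. Put

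$$F(\tau)=\sum_{j\in J_\tau}P_{jj},\qquad h=(N_0/4)^n.$$

Call $\tau$ *good* if $\pi(\tau,y)\in X$ for at least a fraction $2^{-\sigma-1}$ of the $y$. A uniform frame is good with probability at least $2^{-\sigma-1}$.

**Step 1: a good frame has $F(\tau)\ge h/2$.** Some class $Y$ contains $\pi(\tau,y)$ for at least a fraction $2^{-2c_0N-1}$ of the $y$. These $y$ shatter at least the same fraction of all sets of leaves. By bounded differences, the fraction of sets that meet some $\Omega_i$ in fewer than $N_0/4$ leaves is at most $ne^{-N_0/8}$. For small $c_0$, there is thus a shattered set $H$ such that every $H_i=H\cap\Omega_i$ has at least $N_0/4$ elements.

For each $y\in\{\pm1\}^H$, choose a policy $\pi_y\in Y$ obtained from $\tau$ by an extension of $y$. For $a\in\mathbb R^{H_1\times\dots\times H_n}$ define

$$\psi_a(y)=\sum_{\boldsymbol\omega}a_{\boldsymbol\omega}\prod_iy_{\omega_i},\qquad v_a=\mathbb E_y\big[\psi_a(y)z_{\pi_y}\big].$$

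Consider the coordinate of $J_\tau$ with leaves $\boldsymbol\omega$ and the second action at each of them. There $v_a$ equals

$$\mathbb E_y\Big[\psi_a(y)\prod_i\frac{1+y_{\omega_i}}2\Big]=2^{-n}a_{\boldsymbol\omega}.$$

Hence $\|v_a\|\ge2^{-n}\|a\|$, and the $v_a$ form a subspace $U\subseteq\mathbb R^{J_\tau}$ of dimension at least $h$.

Since $\mathbb E|\psi_a|\le\|a\|$, the distance from $v_a$ to $E+E_Y$ is at most $2^{-n-1}\|a\|\le\|v_a\|/2$. So the projection of any unit vector of $U$ onto $E+E_Y$ has squared norm at least $3/4$. The projector onto $E+E_Y$ is $P$ plus a projector of rank at most $\dim E_Y$. Writing $P_U$ for the projector onto $U$, we obtain for small $c_0$

$$F(\tau)\ge\operatorname{tr}(PP_U)\ge\tfrac34h-\dim E_Y\ge h/2.$$

**Step 2: if $E$ is small, few frames have $F(\tau)\ge h/2$.** Let $t$ be least with $p^{t-t_0}\ge8n\,64^n(1+\sigma)$. For small $c_0$ we have $t\le T-1$. Fix the frame arbitrarily at depths less than $t$, and draw the rest uniformly.

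The $n$ paths of a joint history $j\in J$ are disjoint from depth $t_0$ on. So $j\in J_\tau$ with probability at most $2^nq^{-n(T-t)}$, and

$$\mathbb EF\le2^nq^{-n(T-t)}\dim E.$$

The function $F$ depends on $np^{t-t_0}$ independent subtrees rooted at depth $t$. Each affects $(2N_0)^n/p^{t-t_0}$ of its terms, and the terms lie in $[0,1]$. By bounded differences,

$$\Pr(F\ge\mathbb EF+h/4)\le\exp\Big(-\frac{p^{t-t_0}}{8n\,64^n}\Big)<2^{-\sigma-1}.$$

If $2^nq^{-n(T-t)}\dim E\le h/4$, averaging over the fixed part gives $\Pr(F\ge h/2)<2^{-\sigma-1}$, contrary to Step 1. Therefore $\dim E>2^{-n-2}hq^{n(T-t)}$. Finally, $hq^{nT}=\Theta(D)$ and $q^{nt}=(p^t)^\gamma=O((1+\sigma)^\gamma)$. □

## 5. From Parametric Considerations to Lower Bounds

This section builds families of models in which every policy, used by all the agents, is optimal for some parameter. A program with few constraints has few dual solutions along such a family. Many policies must then share one, and Lemma 4.1 applies.

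### 5.1 A Family of DEC-POMDPs

Let $\mathrm{ag}(\boldsymbol\pi)$ be the number of leaves along whose prefixes all the policies of $\boldsymbol\pi$ agree. It equals $N$ if the policies are identical and is at most $N-1$ otherwise.

Let $\varphi_t(o,a)=2^{-(qo+a)(pq)^{t-1}}$, and give every agent the dummy observation $o^1=0$ in the first period. Define $\phi(\pi)$ as the sum of $\prod_{t=1}^T\varphi_t(o^t,a^t)$ over the $N$ terminal histories that follow $\pi$. Distinct histories contribute distinct powers of $1/2$. So $\phi$ is injective and $0<\phi<2$.

**Lemma 5.1.** *There are two families of DEC-POMDPs, with parameters $\theta\in\mathbb R$ and $\xi$ a vector with entries in $[0,1]$, in which a joint policy has value*

$$8\,\mathrm{ag}(\boldsymbol\pi)+2\theta\phi(\pi_1)-\phi(\pi_1)\phi(\pi_2)+\sum_{j\in\mathcal E}\rho_j(\xi)z_{\boldsymbol\pi}(j).\tag{8}$$

*The first has $8p^nT$ states, and its $\rho_j$ are distinct nonconstant monomials. The second has at most $D$ states, and $\rho_j=\xi_j$. In both, the data are polynomials with rational coefficients, of degree at most 1 in $\theta$. For every $\pi$, the joint policy $(\pi,\dots,\pi)$ is optimal whenever $(\theta,\xi)$ is close enough to $(\phi(\pi),0)$.*

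*Proof:* In the first family, a state consists of one of four modes, the period, the latest joint observation and a flag. The mode is drawn uniformly at the start and is never observed. The flag starts at 1. Each transition draws the next joint observation uniformly and independently, and the agents receive their parts of it.

A mode has a weight and functions $\chi_t(\mathbf o,\mathbf a)\in[0,1]$. In period $t<T$, a flag equal to 1 remains so with probability $\chi_t(\mathbf o^t,\mathbf a^t)$, and a flag equal to 0 remains 0. In period $T$, the reward is four times the product of the weight, the flag and $\chi_T(\mathbf o^T,\mathbf a^T)$. Earlier rewards are zero, and the states of period $T$ are absorbing. A mode thus contributes its weight times $\mathbb E\prod_t\chi_t$. The following modes give the four terms of (8).

| $\chi_t(\mathbf o,\mathbf a)$ | Weight |
|---|---|
| 1 if all observations agree and all actions agree, else 0 | $8N^n$ |
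| $\varphi_t(o_1,a_1)$ | $2\theta N$ |
| $\varphi_t(o_1,a_1)\varphi_t(o_2,a_2)$ | $-N^2$ |
| a parameter $\xi_{t,\mathbf o,\mathbf a}$ | $N^n$ |

In particular, the first three terms of (8) are linear in $z_{\boldsymbol\pi}$, with coefficients affine in $\theta$. Adding $\xi_j$ to the coefficient of $j$ and taking the explicit model gives the second family.

At $(\theta,\xi)=(\phi(\pi),0)$, a joint policy whose members are not identical has value less than $8(N-1)+8$. The joint policy $(\pi',\dots,\pi')$ has value $8N+\theta^2-(\theta-\phi(\pi'))^2$. So $(\pi,\dots,\pi)$ is the unique optimum, and it remains optimal nearby. □

### 5.2 Model-Dependent Formulations

Let $\kappa$ be the number of entries of $B$ and $g$ in (1) that are not constant gates of the circuit. These are the coefficients of integer variables that may depend on the model, and $\kappa\le(r+1)k$.

**Theorem 5.1.** *There is $c>0$ such that the following holds for every exact formulation of complexity $\delta$ with*

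$$s:=(r+1)\log(m+r+2)+\delta^2\le cN.$$

*(a) If $|S|\ge8p^nT$, then $k\ge cD/s^\gamma\ge cN^n$.*

*(b) If $|S|\ge D$, then $\kappa\ge cD/\delta^{2\gamma}$. If the circuit has no branch, then $\kappa\ge cD$.*

*Proof:* Use the first family of Lemma 5.1 for (a) and the second for (b), adding unreachable states if necessary.

**Generic parameters.** Let $\mathbb K$ be the countable field generated by the constants of the circuit, and let $\mathbb F=\mathbb K(\theta,\xi)$ be the field of rational functions. Choose a small positive vector $\xi^*$ whose entries are algebraically independent over $\mathbb K$. For each $\pi$, choose $\theta_\pi$ close to $\phi(\pi)$ and transcendental over $\mathbb K(\xi^*)$, so that $(\pi,\dots,\pi)$ is optimal at $(\theta_\pi,\xi^*)$.

Evaluation at $(\theta_\pi,\xi^*)$ embeds $\mathbb F$ in $\mathbb R$. Thus two elements of $\mathbb F$ that agree at this point are equal.

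The *degree* of an element of $\mathbb F$ is the larger of the degrees in $\theta$ of its numerator and denominator, in lowest terms. It is subadditive under the four operations. On the line $\xi=\xi^*$, a nonzero element of degree at most $\Delta$ has at most $2\Delta$ zeros and poles, and no $\theta_\pi$ is among them. Consequently, $l$ elements of degree at most $\Delta$ take at most $2l\Delta+1$ sign vectors at the points $(\theta_\pi,\xi^*)$.

**Counting types.** The *path* of $\pi$ is the list of outcomes of all branches at $(\theta_\pi,\xi^*)$. Once the outcomes up to some depth are fixed, each gate up to that depth is a fixed element of $\mathbb F$ of degree at most $2^\delta$. The branches at the next depth then have at most $2\cdot4^\delta+1$ joint outcomes. So there are at most $2^{4\delta^2}$ paths. A path fixes all the finite data of (1) as elements of $\mathbb F$.

Choose an optimal solution at $(\theta_\pi,\xi^*)$, with integer part $w_\pi$, and apply Lemma 2.1. The *type* of $\pi$ consists of its path, the set $\beta$ and the signs of the $\bar f_j$.

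Given the path and $\beta$, each $\bar f_j$ is a ratio of determinants of orders $r+1$ and $r$. Clearing denominators shows that its degree is at most $2(r+1)^22^\delta$. The number of types is therefore at most

$$2^{4\delta^2}\binom{m+r}{r}\big(4(m+r)(r+1)^22^\delta+1\big)\le2^{6s}.$$

Let $V_\pi\in\mathbb Q[\theta,\xi]$ be the value (8) of $(\pi,\dots,\pi)$. By exactness and (2),

$$V_\pi=(g-B^\top\lambda)^\top w_\pi+\eta\tag{9}$$

holds at $(\theta_\pi,\xi^*)$. As $w_\pi$ is an integer vector, both sides lie in $\mathbb F$, so (9) is an identity in $\mathbb F$. In it, $g$ and $B$ depend only on the path, and $\lambda$ and $\eta$ only on the type.

**Part (a).** Let $X$ be the set of policies of the most frequent type. Its density is at least $2^{-6s}$. By (9), the polynomials $V_\pi$ with $\pi\in X$ span a space of dimension at most $k+1$ over $\mathbb Q$. The coefficient of the monomial $\rho_j$ in $V_\pi$ is $z_\pi(j)$, so the vectors $z_\pi$ also have rank at most $k+1$.

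Write their real span as $E+E_X$, with $\dim E\le k$ and $\dim E_X\le1$. Lemma 4.1, with one class and $\sigma=6s$, gives $k\ge cD/s^\gamma$ for small $c$. Moreover, $D/s^\gamma\ge D/N^\gamma=q^nN^n$.

**Part (b).** Now $\rho_j=\xi_j$, and differentiating (9) with respect to $\xi$ gives

$$z_\pi=\sum_l(w_\pi)_l\Big(\nabla g_l-\sum_i\lambda_i\nabla B_{il}\Big)-\sum_i(Bw_\pi)_i\nabla\lambda_i+\nabla\eta.\tag{10}$$

This is again an identity over $\mathbb F$. We may therefore evaluate it, for all $\pi$, at one and the same point $(\theta_{\pi_0},\xi^*)$.

Let $X$ be the set of policies with the most frequent path, partitioned by type. Let $E$ be spanned by the evaluated vectors $\nabla g_l$ and $\nabla B_{il}$, so that $\dim E\le\kappa$. For a type $Y$, let $E_Y$ be spanned by the evaluated vectors $\nabla\lambda_i$ and $\nabla\eta$, so that $\dim E_Y\le r+1\le s$. By (10), $z_\pi\in E+E_Y$ for all $\pi\in Y$. Lemma 4.1 applies with $\sigma=4\delta^2$, and with $\sigma=0$ if there is no branch. □

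### 5.3 Oblivious Formulations

For oblivious formulations, exactness can be relaxed. We replace the single parameter $\theta$ by several parameters of low precision.

**Theorem 5.2.** *There are $c,C>0$ such that the following holds when $|S|\ge D$. Suppose that an oblivious formulation has $(r+1)\log(m+r+2)\le cN$, and that its error is at most $\epsilon=((m+r+2)D)^{-C}$ on every model with rewards in $[-1,1]$. Then $k\ge cD$.*

*Proof:* By scaling the explicit model, for every $\mathcal R\neq0$ the program has an optimal solution and computes $\max_{\boldsymbol\pi}\langle\mathcal R,z_{\boldsymbol\pi}\rangle$ within $\epsilon N^n\|\mathcal R\|_\infty$.

Put $\mu=\log(m+r+2)$ and $G=\lceil4\mu/c_0\rceil$. Split the nodes into $\Gamma\le2N/G+1$ groups of at most $G$ nodes. Let $\phi_l(\pi)\in\{0,\dots,q^G-1\}$ have the actions of $\pi$ on group $l$ as its base-$q$ digits, and let $\boldsymbol\phi=(\phi_l)_l$. With $W=3\Gamma q^{2G}+1$ and $\theta\in[0,q^G]^\Gamma$, consider

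$$W\,\mathrm{ag}(\boldsymbol\pi)+\sum_l\big(2\theta_l\phi_l(\pi_1)-\phi_l(\pi_1)\phi_l(\pi_2)\big).$$

The indicator that given agents take given actions at one node each is a sum of coordinates of $z_{\boldsymbol\pi}$. So is $\mathrm{ag}$. Expanding the digits, the expression above becomes $\langle\mathcal R_\theta,z_{\boldsymbol\pi}\rangle$, where $\mathcal R_\theta$ is affine in $\theta$ and $\|\mathcal R_\theta\|_\infty\le2W$.

Completing the square as in Lemma 5.1 shows that, at $\theta=\boldsymbol\phi(\pi)$, the joint policy $(\pi,\dots,\pi)$ beats every other by at least 1. It stays optimal under any perturbation of $\mathcal R_\theta$ of $\ell_1$ norm at most 1.

For each set $\beta$ of $r$ independent columns of $M$, put $\bar L_{\beta j}=L_j-L_\beta M_\beta^{-1}M_j$. Choose $\xi$ with $\|\xi\|_1\le1/2$ such that no vector $\mathcal R^\pi=\mathcal R_{\boldsymbol\phi(\pi)}+\xi$ is orthogonal to a nonzero $\bar L_{\beta j}$. This excludes only finitely many hyperplanes.

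Let $(u,w)$ be optimal for $\mathcal R^\pi$, and put $\tilde z_\pi=Lu+L'w$. Apply the error bound to $\mathcal R^\pi$ and to its perturbations by $\pm1/2$ in one coordinate. Subtracting the resulting inequalities gives

$$\|\tilde z_\pi-z_\pi\|_\infty\le4\epsilon N^n(2W+1).$$

Since $W$ is at most a fixed power of $(m+r+2)D$, a large $C$ ensures that $\|\tilde z_\pi-z_\pi\|_2\le2^{-n-1}$.

Take $\beta$ from Lemma 2.1 and eliminate $u_\beta$:

$$\tilde z_\pi=L'w+L_\beta M_\beta^{-1}(b-Bw)+\sum_j\bar L_{\beta j}u_j.\tag{11}$$

Here $\bar f_j=\langle\mathcal R^\pi,\bar L_{\beta j}\rangle$. For each $j$, either $\bar L_{\beta j}=0$ or the sign of $\bar f_j$ fixes $u_j$. Classify the policies by $\beta$ and these signs. Within a class, the last sum in (11) is constant. So $\tilde z_\pi$ lies in the image $E$ of $L'$ plus a subspace of dimension at most $r+1$ that depends only on the class.

For fixed $\beta$, the signs specify a region of an arrangement of at most $m$ hyperplanes in $\mathbb R^\Gamma$. There are at most $(m+1)^\Gamma$ such regions. For small $c$, the logarithm of the number of classes is thus at most

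$$(r+\Gamma)\mu\le(r+1)\mu+c_0N/2\le c_0N.$$

Lemma 4.1 with $\sigma=0$ gives $k\ge\dim E\ge c_0D$. □

### 5.4 Summary

The upper and lower bounds meet, for any budget of integer variables in a wide range.

**Corollary 5.3.** *Fix a sufficiently large constant $a$, and consider exact formulations with at most $2^{aT}$ continuous variables and complexity at most $T^a$. Their least number of constraints is $\Theta(p^T/T)$, with constants that may also depend on $a$, in each of these cases:*

- *$|S|=8p^nT$, and the budget of integer variables is at least $aTN$ and less than $cN^n$, with $c$ as in Theorem 5.1;*
- *$|S|=D$, and the budget is at least $aTN$ and at most $a(pq)^T$.*

*Proof:* Theorem 3.1 gives the upper bound. If $r$ is at most a small enough multiple of $N/T$, then $s\le cN$. In the first case, Theorem 5.1(a) exceeds the budget. In the second, Theorem 5.1(b) gives $k\ge cD/(NT^{2a\gamma})$. This exceeds the budget too, since $D/N\ge q^{2T}p^{T-1}$. □

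## 6. Discussion

We first compare the two kinds of program, and then consider the limits of the results.

### 6.1 Analysis of the Results

Among programs with $2^{O(T)}$ continuous variables, oblivious ones face an abrupt choice. A large enough multiple of $p^T/T$ constraints allows $O(Tp^T)$ integer variables. With a small enough multiple, and arbitrarily many states, $\Omega(D)$ are needed, which is the order already achieved with a single constraint.

Placing the model in the constraints does help below this threshold. For a small fixed $t/T$, Proposition 3.2 saves an exponential factor that Theorem 5.2 denies to oblivious programs. By Corollary 5.3, it does not move the threshold. We have not determined the exact trade-off below it, where Proposition 3.2 and Theorem 5.1 have different exponents.

### 6.2 Questions

**Q1: Why restrict the circuit?**

An unrestricted circuit could enumerate all joint policies and output the optimal value as a constant objective. Theorem 5.1 allows $\delta$ up to a small multiple of $\sqrt N$. This covers the POMDP upper bound cut of Aras and Dutech, which is computed by a backward recursion of depth $O(T)$ from $\mathcal R$. We make no claim about their iterated pruning of histories or their lower bound cut, which may need deeper circuits.

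**Q2: Do the bounds depend on high precision?**

The proof of Theorem 5.1 does, since it uses exactness on generic real data. Theorem 5.2 tolerates an error $2^{-CT}$, for a suitable $C$, when $m=2^{O(T)}$. Neither theorem covers a constant error, so the question of Aras and Dutech on suboptimal policies remains open in that regime. Both theorems concern programs whose objective gives the value of the DEC-POMDP, as theirs do.

**Q3: Is MILP($d$) faster in practice?**

We have not tested it. Its coefficients are large, and we prove nothing about the strength of its linear relaxation. Its role here is to show that the lower bound is attained.

## 7. Conclusion

The $\Theta((pq)^T)$ constraints of the sequence-form programs can be reduced to $O(p^T/T)$, with fewer integer variables than before. For exact programs with singly exponentially many continuous variables, built by circuits of polynomial depth and size $2^{\mathrm{poly}(T)}$, this order is optimal unless there is an integer variable for a constant fraction of the joint observation sequences. The exact trade-off below the threshold and the case of constant error are left open.
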